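\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1.3in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\br}{\mathbb{R}}
\newcommand{\hs}{\hat{\sigma}}
\newcommand{\ts}{\tilde{\sigma}}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of the Oracle Complexity of the Inexact\\
Accelerated Newton Proximal Extragradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Jiang and Jiang \cite{HJJ} showed that the accelerated Newton proximal
extragradient method still needs only $\tilde O(\epsilon^{-2/7})$ oracle calls
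when its Hessians are inexact. We give a short, self-contained proof for the same
algorithm and the same range of parameters. The line search is analyzed through
one inequality that compares two oracle outputs, without exact proximal points or
the theory of maximal monotone operators. The rate $k^{-7/2}$ follows by
telescoping the cube roots of the weights, so no recursion has to be solved. The
resulting bound has one logarithmic factor instead of two, and the nonsmooth term
need not be Lipschitz. We also show that a restriction on the iterates, implicit
in the original proof, cannot be dropped.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the composite convex problem
\begin{equation}\label{eq:problem}
f^*=\min_{x\in\br^d}\ f(x):=g(x)+h(x),
\end{equation}
in which $g$ has an $L_2$-Lipschitz Hessian and $h$ may be nonsmooth.

The accelerated Newton proximal extragradient (A-NPE) method of Monteiro and
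Svaiter \cite{MS} solves \eqref{eq:problem} to accuracy $\epsilon$ in
$\tilde O(\epsilon^{-2/7})$ Newton steps, which is optimal up to the logarithm
\cite{ASS}. Huang, Jiang and Jiang \cite{HJJ} introduced a version, IA-NPE, that
uses approximate Hessians and adjusts their accuracy during the run. Their main
result \cite[Theorem~5.2]{HJJ} states that
\begin{equation}\label{eq:source}
O\Bigl(L_2d_0^3\,\epsilon^{-2/7}\max\bigl\{\log^2L_2,\ \log d_0,\ \log L',\
\log^2(1/\bar\rho),\ \log^2(1/\bar\epsilon)\bigr\}\Bigr)
\end{equation}
oracle calls yield either an $\epsilon$-optimal point or a point with an
$\bar\epsilon$-subgradient of norm at most $\bar\rho$. Here $d_0$ is the initial
distance to the solution set and $L'$ is a Lipschitz constant of $h$. Their proof
recasts \eqref{eq:problem} as a monotone inclusion and imports six results from
\cite{MS}, among them the entire analysis of the outer loop.

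Two steps account for most of the length of such proofs. The first is to count
the bisection steps. In \cite{MS,HJJ}, each oracle output is related to an exact
proximal point, and separate estimates control the size of the exact step, its
dependence on the stepsize and its dependence on the center. Jiang, Wang and
Zhang \cite{JWZ} also work with maximal monotone operators. Bubeck et al.\
\cite{BJLLS}, and Jiang and Yoon \cite{JY} for monotone inclusions, assume
exactly solved subproblems and prove Lipschitz estimates for the function being
bisected. The second step is to show that the weights $A_k$ grow like $k^{7/2}$.
The usual argument combines a lower bound on $\sqrt{A_k}$ with H\"older's
inequality. This leaves a nonlinear recursion, which is solved by an infinite
bootstrap \cite{JWZ} or by comparison with an integral equation \cite{BJLLS}. An
alternative is to count the iterations in which $A_k$ doubles \cite{ABJS,CLLLZ}.

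One can also avoid the bisection by changing the algorithm. Carmon et al.\
\cite{CHJJS} and Kovalev and Gasnikov \cite{KG} removed the logarithm in this
way. For smooth $f$ and a fixed Hessian error $\delta$, Chen et al.\
\cite{CLLLZ} obtained the optimal bound
$O((\delta/\epsilon)^{1/2}+(L_2/\epsilon)^{2/7})$ using damped momentum and
stepsizes guessed by epochs. These results do not bound the cost of IA-NPE.

We keep the algorithm of \cite{HJJ} and shorten both steps.
\begin{itemize}
\item We compare two inexact oracle outputs directly (Lemma~\ref{lem:compare}).
A minimizer of $f$ can itself be viewed as an oracle output, so this one
inequality does three jobs. It validates the left bracketing point, it keeps
overly long stepsizes away from zero, and it keeps the two ends of every bracket
$\Omega(1/(L_2d_0))$ apart. The bisection count follows at once.
\item We telescope $A_k^{1/3}$ instead of $A_k^{1/2}$. With this exponent, each
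increment is bounded below in terms of the decrease of the potential alone, and
the recursion disappears (Theorem~\ref{thm:rate}).
\end{itemize}
To our knowledge these two arguments are new. The other ingredients are known;
we credit and prove each one where it is used. The outcome,
Theorem~\ref{thm:main}, is \eqref{eq:source} without the squares on the
logarithms and without $L'$. Remark~\ref{rem:compare} compares the two
statements, including a bound on the iterates that both require.

Section~\ref{sec:pre} lists the assumptions, and Section~\ref{sec:method} recalls
the method. Section~\ref{sec:ls} treats the line search. Section~\ref{sec:total}
treats the main loop and proves the theorem. Appendix~\ref{app:example} contains
an example that is not needed for the proof.

\section{Preliminaries}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm. For
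$\eta\ge0$, the $\eta$-subdifferential $\partial_\eta h(y)$ is the set of all $v$
such that $h(z)\ge h(y)+\langle v,z-y\rangle-\eta$ for every $z$.

\begin{assumption}\label{ass:f}
The function $g$ is convex and twice differentiable, $\nabla^2g$ is
$L_2$-Lipschitz with $L_2>0$, and $h$ is proper, closed and convex. Problem
\eqref{eq:problem} has a solution.
\end{assumption}

Let $x^*$ be the solution nearest to the starting point $x_0$. We may suppose
that $d_0:=\|x_0-x^*\|>0$. The conditions on the approximate Hessian are those of
\cite[Definition~2.3, Assumption~4.1 and Theorem~5.2]{HJJ}.

\begin{assumption}\label{ass:H}
The approximate Hessian built for an error level $\delta$ is an $L_2$-Lipschitz
map $H(\cdot)$. At every point $x$ where it is queried, $H(x)\succeq0$ and
$\|H(x)-\nabla^2g(x)\|\le\delta$.
\end{assumption}

Let $G_x(z):=\nabla g(x)+H(x)(z-x)$ be the gradient of the quadratic model of $g$
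at such a point. If $\lambda>0$ and $\lambda\delta\le C$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\lambda\|\nabla g(z)-G_x(z)\|\le\Bigl(C+\tfrac{L_2}{2}\lambda\|z-x\|\Bigr)\|z-x\|.
\end{equation}
We also use the triangle inequality of $\br^{d+2}$ in the form
\begin{equation}\label{eq:triangle}
\sqrt{\|z+z'\|^2+c+c'}\le\sqrt{\|z\|^2+c}+\sqrt{\|z'\|^2+c'}\qquad(c,c'\ge0).
\end{equation}

\section{Overview of the IA-NPE Method}\label{sec:method}
The method has tolerances $\bar\rho,\bar\epsilon>0$ and parameters $\gamma>1$,
$0<\delta_{-1}<\delta_{\max}$ and $C,\hs,\sigma_l,\sigma_u\in(0,1)$, subject to
\[
\ts:=C+\sigma_u+\hs<1,\qquad \kappa:=(1-\hs)\sigma_u-(1+\hs)\sigma_l>0.
\]
Note that $\kappa<1$. Constants in $O(\cdot)$ depend only on the parameters.

\subsection{The Oracle and Approximate Solutions}
\begin{definition}
An oracle call, or \emph{trial}, with center $x$ and stepsize
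$\lambda\in(0,C/\delta]$ returns $y,u\in\br^d$ and $\eta\ge0$ such that, with
$s:=y-x$,
\begin{equation}\label{eq:oracle}
u\in G_x(y)+\partial_\eta h(y),\qquad
\|\lambda u+s\|^2+2\lambda\eta\le\hs^2\|s\|^2 .
\end{equation}
We attach to it $v:=u+\nabla g(y)-G_x(y)$ and $\phi:=\frac{L_2}{2}\lambda\|s\|$.
The trial is \emph{short} if $\phi<\sigma_l$, \emph{long} if $\phi>\sigma_u$, and
\emph{acceptable} otherwise.
\end{definition}

The next observation is \cite[Proposition~3.1 and Lemma~5.2]{HJJ}, and we use the
term ``approximate solution'' in the sense of those two results.

\begin{lemma}\label{lem:approx}
If a trial is not long, then $(y,v,\eta)$ is a \emph{$\ts$-approximate solution}:
\begin{equation}\label{eq:approx}
v\in\nabla g(y)+\partial_\eta h(y)\subseteq\partial_\eta f(y),\qquad
\|\lambda v+s\|^2+2\lambda\eta\le\ts^2\|s\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
The inclusions follow from \eqref{eq:oracle} and the convexity of $g$. By
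\eqref{eq:taylor}, $\lambda\|v-u\|\le(C+\sigma_u)\|s\|$. Now apply
\eqref{eq:triangle} to $\lambda v+s=(\lambda u+s)+\lambda(v-u)$.
\end{proof}

\subsection{The Algorithm}
Iteration $k$ starts from points $x_k,y_k$ and a weight $A_k\ge0$. For
$\lambda>0$, let $a(\lambda)$ be the positive root of $a^2=\lambda(A_k+a)$, and
put
\[
\tau(\lambda):=\frac{a(\lambda)}{A_k+a(\lambda)}=\frac{\lambda}{a(\lambda)}\in(0,1],
\qquad
\tilde x(\lambda):=(1-\tau(\lambda))\,y_k+\tau(\lambda)\,x_k .
\]
Since $a$ is increasing, $\tau$ is nondecreasing and $\tau(\lambda)/\lambda$ is
decreasing. Hence (cf.\ \cite[Lemma~7.13]{MS})
\begin{equation}\label{eq:curve}
0\le\tau(\lambda)-\tau(\lambda')\le1-\lambda'/\lambda\qquad(0<\lambda'\le\lambda).
\end{equation}
To \emph{try} $\lambda$ means to make a trial with stepsize $\lambda$ and center
$\tilde x(\lambda)$. Algorithms~\ref{alg:main} and~\ref{alg:bisect} are those of
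\cite{HJJ} in this notation. In particular, \eqref{eq:left} is
\cite[(4.13)]{HJJ} with numerator and denominator multiplied by $L_2/2$. The
point $y_0$ has weight $A_0=0$, so we lose nothing by taking $y_0=x_0$. As in
\cite[Remark~3.1]{HJJ}, the run \emph{stops} as soon as a trial gives a
$\ts$-approximate solution with $\|v\|\le\bar\rho$ and $\eta\le\bar\epsilon$.

\begin{algorithm}[!ht]
\caption{The IA-NPE method of \cite{HJJ}}\label{alg:main}
\begin{algorithmic}
\STATE Set $A_0=0$, $y_0=x_0$ and $\delta=\delta_{-1}$.
\FOR{$k=0,1,2,\dots$}
\STATE Set $\delta\leftarrow\min\{\gamma\delta,\delta_{\max}\}$, build $H(\cdot)$
and try $\lambda=C/\delta$.
\WHILE{the trial is short}
\STATE Set $\delta\leftarrow\delta/\gamma$, rebuild $H(\cdot)$ and try
$\lambda=C/\delta$.
\ENDWHILE
\STATE If the trial is long, replace it by the output of
Algorithm~\ref{alg:bisect}.
\STATE From this acceptable trial, set $\tilde y_{k+1}=y$,
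$A_{k+1}=A_k+a(\lambda)$ and $x_{k+1}=x_k-a(\lambda)v$.
\STATE Choose $y_{k+1}$ with $f(y_{k+1})\le f(\tilde y_{k+1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!ht]
\caption{The bisection search, with $\delta$ and $H(\cdot)$ fixed}\label{alg:bisect}
\begin{algorithmic}
\STATE \textbf{Input:} a long trial with stepsize $\lambda_+^0=C/\delta$ and
$\phi=\phi_0$.
\STATE \textbf{Bracketing:} with
$\theta_0:=\frac{L_2}{2}\lambda_+^0\|\tilde x(\lambda_+^0)-y_k\|$, try
\begin{equation}\label{eq:left}
\lambda_-^0:=\frac{(1-\hs)\sigma_l}{B}\,\lambda_+^0,\qquad
B:=(1+\hs)(1+4\theta_0)\phi_0+(1+2C+2\theta_0)\theta_0 .
\end{equation}
\STATE \textbf{Bisection:} starting from the bracket $[\lambda_-^0,\lambda_+^0]$,
repeatedly try the midpoint. Return the trial if it is acceptable. Otherwise the
midpoint replaces the left end if the trial is short, and the right end if it is
long.
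\end{algorithmic}
\end{algorithm}

\section{Complexity of the Line Search}\label{sec:ls}
Throughout this section we consider one run of Algorithm~\ref{alg:bisect}, and we
count its input among its trials.

\subsection{Comparison of Two Trials}
Since $0\in\nabla g(x^*)+\partial h(x^*)$, the data $x=y=x^*$, $u=0$, $\eta=0$
satisfy \eqref{eq:oracle} for any stepsize and any value of $H(x^*)$. We call
this the \emph{trivial trial}. It has $s=0$ and $\phi=0$.

\begin{lemma}\label{lem:compare}
Take two trials, and mark the data of the second by primes. The second may be the
trivial trial. Put $q:=\lambda/\lambda'$, $m:=\max\{1,q\}$ and
$\theta:=\frac{L_2}{2}\lambda\|x-x'\|$. Then
\begin{equation}\label{eq:compare}
(1-\hs)\,\phi\le q\bigl(m(1+\hs)+2\theta\bigr)\phi'+(1+C+\theta)\theta .
\end{equation}
\end{lemma}
\begin{proof}
Let $\Delta:=\|x-x'\|$ and $E:=\lambda(\eta+\eta')$. The two models differ at
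$y'$ by
\[
b:=\lambda\bigl(G_x(y')-G_{x'}(y')\bigr)
=\lambda\bigl(G_x(x')-\nabla g(x')\bigr)+\lambda\bigl(H(x)-H(x')\bigr)s' .
\]
As in \cite[Proposition~4.4]{HJJ}, \eqref{eq:taylor} and the Lipschitz property
of $H$ give
\begin{equation}\label{eq:b}
\|b\|\le(C+\theta)\Delta+2\theta\|s'\| .
\end{equation}
Put $p:=y-y'$ and $r:=\lambda(u-u')-b$. Adding the subgradient inequalities for
$h$ at $y$ and $y'$ gives
$\langle u-G_x(y)-u'+G_{x'}(y'),\,p\rangle\ge-\eta-\eta'$. Also
$\langle G_x(y)-G_x(y'),p\rangle\ge0$, because $H(x)\succeq0$. Hence
$\langle r,p\rangle\ge-E$. Following Minty \cite{Minty}, we write this as
\[
\|p-r\|\le\sqrt{\|p+r\|^2+4E}.
\]
In terms of the combined residual $w:=(\lambda u+s)-q(\lambda'u'+s')$,
\[
p-r=2s-(1+q)s'+(x-x')+b-w,\qquad p+r=(q-1)s'+(x-x')-b+w .
\]
Use the triangle inequality on the left and \eqref{eq:triangle} on the right.
Since $1+q+|q-1|=2m$, we obtain
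\begin{equation}\label{eq:s}
\|s\|\le m\|s'\|+\Delta+\|b\|+\tfrac12\Bigl(\|w\|+\sqrt{\|w\|^2+4E}\Bigr).
\end{equation}
By concavity of the square root, the last term is at most $\sqrt{\|w\|^2+2E}$. By
\eqref{eq:triangle} and \eqref{eq:oracle}, this in turn is at most
\[
\sqrt{\|\lambda u+s\|^2+2\lambda\eta}+\sqrt{q^2\|\lambda'u'+s'\|^2+2q\lambda'\eta'}
\le\hs\|s\|+m\hs\|s'\| .
\]
Insert this bound and \eqref{eq:b} into \eqref{eq:s}, and multiply by
$L_2\lambda/2$.
\end{proof}

\subsection{The Bracketing Points}
\begin{proposition}\label{prop:left}
We have $0<\lambda_-^0<\lambda_+^0$, and the trial at $\lambda_-^0$ has
$\phi\le\sigma_l$.
\end{proposition}
\begin{proof}
Since $B\ge\phi_0>\sigma_l$, the ratio $q=\lambda_-^0/\lambda_+^0$ lies in
$(0,1)$. Compare the trial at $\lambda_-^0$ with the trial at $\lambda_+^0$. By
\eqref{eq:curve}, $\tilde x(\lambda_-^0)$ lies between $y_k$ and
$\tilde x(\lambda_+^0)$, so $\theta\le q\theta_0$. Thus \eqref{eq:compare} gives
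$(1-\hs)\phi\le qB=(1-\hs)\sigma_l$.
\end{proof}

\subsection{Complexity of the Bisection}
\begin{theorem}\label{thm:bisect}
Suppose that $x_k$ and $y_k$ are within distance $R$ of $x^*$. Then every bracket
of Algorithm~\ref{alg:bisect} has length greater than $\kappa^2/(8L_2R)$, and the
algorithm makes at most $\log_2(32L_2R\lambda_+^0/\kappa^2)$ oracle calls.
\end{theorem}
\begin{proof}
Let $[\lambda',\lambda]$ be a bracket. By Proposition~\ref{prop:left} and the
update rule, the trials at its ends have $\phi'\le\sigma_l$ and $\phi>\sigma_u$.
Put $t:=L_2R(\lambda-\lambda')$. We must show that $t>\kappa^2/8$, so we may
assume $t\le1$.

First compare the right end with the trivial trial. With
$\theta_*:=L_2\lambda R/2$, inequality \eqref{eq:compare} gives
$\kappa<(2+\theta_*)\theta_*$, and so $\theta_*>\kappa/3$. The ratio
$q=\lambda/\lambda'>1$ therefore satisfies
\[
1-q^{-2}\le2(1-q^{-1})=t/\theta_*<3t/\kappa .
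\]
Next compare the right end with the left end. Here $\theta\le t$, by
\eqref{eq:curve} and $\|x_k-y_k\|\le2R$. Dividing \eqref{eq:compare} by $q^2$
gives
\[
q^{-2}(1-\hs)\sigma_u<(1+\hs+2t)\sigma_l+(2+t)t\le(1+\hs)\sigma_l+5t .
\]
The two displays together yield $\kappa<3t/\kappa+5t\le8t/\kappa$, as required.

If a $j$-th midpoint is tried, its bracket has length less than
$2^{1-j}\lambda_+^0$, so $j<\log_2(16L_2R\lambda_+^0/\kappa^2)$. The bracketing
stage adds one call.
\end{proof}

\section{Complexity of the IA-NPE Method}\label{sec:total}
\subsection{Convergence of the Main Loop}
We begin with the while loop. The threshold $\Lambda$ below is a form of
\cite[Proposition~4.5]{HJJ}, and the count is the usual one for backtracking
\cite{Nes}. Put
\[
\Lambda:=\max\Bigl\{\Bigl(\frac{4}{L_2\bar\rho}\Bigr)^{1/2},
\Bigl(\frac{2}{L_2^2\bar\epsilon}\Bigr)^{1/3}\Bigr\},\qquad
\bar\lambda:=\max\{C/\delta_{-1},\ \gamma\Lambda\}.
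\]

\begin{lemma}\label{lem:while}
Every stepsize tried is at most $\bar\lambda$. Outside
Algorithm~\ref{alg:bisect}, the first $K$ iterations make at most
$2K+\log_\gamma(\bar\lambda\delta_{-1}/C)$ oracle calls.
\end{lemma}
\begin{proof}
A short trial has $\|s\|<2/(L_2\lambda)$. By \eqref{eq:approx}, it also has
$\|v\|\le2\|s\|/\lambda$ and $\eta\le\|s\|^2/(2\lambda)$, so it stops the run if
$\lambda\ge\Lambda$. Now $C/\delta$ increases only after a short trial, and then
by the factor $\gamma$. Hence $C/\delta\le\bar\lambda$ throughout. After a total
of $n$ passes of the while loop within the first $K$ iterations, we have
$C/\bar\lambda\le\delta\le\gamma^{K-n}\delta_{-1}$. This bounds $n$, and the
number of calls is at most $K+n$.
\end{proof}

The first step of the next proof is the potential inequality of
\cite[Theorem~3.6]{MS}. The closing use of convexity parallels the analysis of
the unaccelerated method \cite{MS10}.

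\begin{theorem}\label{thm:rate}
Let $D:=d_0/\sqrt{1-\ts^2}$. After $k\ge1$ completed iterations,
\[
\|x_k-x^*\|\le d_0,\qquad
f(y_k)-f^*\le\frac{27L_2d_0^2D}{4\sigma_l\,k^{7/2}} .
\]
If $y_j=\tilde y_j$ for $1\le j\le k$, then also $\|y_k-x^*\|\le d_0+D$.
\end{theorem}
\begin{proof}
Take the trial accepted in iteration $j<k$. Write $a=a(\lambda)$,
$\tau=\tau(\lambda)$ and $z_j:=s/\tau$, and note that
\[
a=\tau A_{j+1},\qquad A_j=(1-\tau)A_{j+1},\qquad \lambda=\tau^2A_{j+1}.
\]

\emph{The potential.} Let $V_j:=A_j(f(y_j)-f^*)+\frac12\|x_j-x^*\|^2$, with
$V_0=d_0^2/2$. Test $v\in\partial_\eta f(\tilde y_{j+1})$ at the point
$(1-\tau)y_j+\tau x^*$. By convexity,
\[
f(y_{j+1})-f^*\le(1-\tau)(f(y_j)-f^*)+\langle v,\,s+\tau(x_j-x^*)\rangle+\eta .
\]
Multiply by $A_{j+1}$ and add the expansion of
$\frac12\|x_{j+1}-x^*\|^2=\frac12\|x_j-x^*-av\|^2$. The terms in
$\langle v,x_j-x^*\rangle$ cancel, and \eqref{eq:approx} gives
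\[
V_{j+1}-V_j\le\frac{\|\lambda v+s\|^2+2\lambda\eta-\|s\|^2}{2\tau^2}
\le-\frac{1-\ts^2}{2}\|z_j\|^2 .
\]
Summing over $j$, we obtain
\begin{equation}\label{eq:energy}
\|x_k-x^*\|\le d_0,\qquad f(y_k)-f^*\le\frac{d_0^2}{2A_k},\qquad
\sum_{j<k}\|z_j\|^2\le D^2 .
\end{equation}

\emph{The weights.} The trial is not short, so
$\tau^3A_{j+1}\|z_j\|=\lambda\|s\|\ge\alpha:=2\sigma_l/L_2$. Since
$(1-\tau)^{1/3}\le1-\tau/3$,
\[
A_{j+1}^{1/3}-A_j^{1/3}\ge\tfrac13\,\tau A_{j+1}^{1/3}
\ge\tfrac13\,\alpha^{1/3}\|z_j\|^{-1/3}.
\]
Sum over $j$ and apply Jensen's inequality to the convex function
$t\mapsto t^{-1/6}$. By \eqref{eq:energy}, this gives
$A_k^{1/3}\ge\frac13\alpha^{1/3}k\,(D^2/k)^{-1/6}$. Thus
$A_k\ge\alpha k^{7/2}/(27D)$, and the rate follows.

\emph{The iterates.} We have $\tilde y_{j+1}=(1-\tau)y_j+\tau(x_j+z_j)$, and
$\|x_j+z_j-x^*\|\le d_0+D$ by \eqref{eq:energy}. The last claim follows by
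induction.
\end{proof}

\subsection{Total Complexity}
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:f} and~\ref{ass:H} hold. Given $\epsilon>0$, put
\[
K:=\Bigl\lceil\Bigl(\frac{27L_2d_0^3}{4\sigma_l\sqrt{1-\ts^2}\;\epsilon}
\Bigr)^{2/7}\Bigr\rceil,\qquad R:=\max_{k<K}\|y_k-x^*\|,
\]
where the maximum is over the iterates that the run produces. Within
\begin{equation}\label{eq:total}
K\Bigl(2+\log_2\Bigl(1+\frac{32L_2R\bar\lambda}{\kappa^2}\Bigr)\Bigr)
+\log_\gamma\frac{\bar\lambda\delta_{-1}}{C}
\end{equation}
oracle calls, Algorithm~\ref{alg:main} either produces $y_K$ with
$f(y_K)-f^*\le\epsilon$, or stops with a $\ts$-approximate solution $(y,v,\eta)$
such that $\|v\|\le\bar\rho$ and $\eta\le\bar\epsilon$.

The update $y_{k+1}=\tilde y_{k+1}$ gives $R\le d_0+D$. For this update, and for
any other with $R=O(d_0)$, the number of calls is
\begin{equation}\label{eq:bigO}
O\Bigl(\bigl\lceil(L_2d_0^3/\epsilon)^{2/7}\bigr\rceil
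\max\bigl\{1,\ |\log L_2|,\ \log d_0,\ \log(1/\bar\rho),\
\log(1/\bar\epsilon)\bigr\}\Bigr).
\end{equation}
\end{theorem}
\begin{proof}
Since $y_0=x_0$, we have $R\ge d_0$. By Theorem~\ref{thm:rate}, each iteration
$k<K$ therefore starts with $x_k$ and $y_k$ within distance $R$ of $x^*$.
Theorem~\ref{thm:bisect} and Lemma~\ref{lem:while} bound the calls in these
iterations by \eqref{eq:total}. If the run does not stop during them, then
$f(y_K)-f^*\le\epsilon$ by Theorem~\ref{thm:rate}, which also gives the bound on
$R$. Substituting $R=O(d_0)$ and the value of $\bar\lambda$ into
\eqref{eq:total} gives \eqref{eq:bigO}.
\end{proof}

\begin{remark}\label{rem:compare}
Two points matter when \eqref{eq:bigO} is compared with \eqref{eq:source}.

(a) The proof in \cite{HJJ} uses $R\le d_0+2D$, which \cite[Theorem~5.1]{HJJ}
quotes from \cite[Theorem~3.10]{MS}. The quoted result assumes $y_k=\tilde y_k$;
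see also \cite[Lemma~3.1]{JWZ}. Theorem~\ref{thm:main} gives \eqref{eq:bigO} for
every run that obeys this bound on $R$, and \eqref{eq:total} for all runs. If
$y_{k+1}$ is subject only to $f(y_{k+1})\le f(\tilde y_{k+1})$, then no bound
independent of $R$ is true, as Appendix~\ref{app:example} shows.

(b) The rate in \cite[Theorem~5.1]{HJJ} leads to the prefactor
$(L_2d_0^3)^{2/7}$, as in \eqref{eq:bigO}. The prefactor $L_2d_0^3$ printed in
\eqref{eq:source} is an upper bound for it when $L_2d_0^3\ge1$. It has to be read
in that regime, since \eqref{eq:source} tends to zero when $f$ and all the
tolerances are scaled down together.
\end{remark}

\appendix
\section{Necessity of a Bound on the Iterates}\label{app:example}
We fix a problem, the parameters and the tolerances. We then show that, for every
$n$, some admissible choice of $y_1$ and $H(\cdot)$ forces more than $n$ oracle
calls.

On $\br^2$, let $g=0$, $h(\xi,\zeta)=|\xi|$, $L_2=2$ and $x_0=(10,0)$. Take
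\[
C=\delta_{-1}=\epsilon=\bar\rho=\bar\epsilon=\tfrac12,\quad \delta_{\max}=1,\quad
\gamma=2,\quad \hs=0.01,\quad \sigma_l=0.15,\quad \sigma_u=0.16 .
\]
Let $H(\xi,\zeta)=\psi(\zeta)I$ with $0\le\psi\le\frac12$, and let the oracle be
exact. A trial with $\lambda\le\frac12$ at a center with $\xi>1$ then has
\[
s=\Bigl(-\frac{\lambda}{1+\lambda\psi},\,0\Bigr),\qquad v=(1,0),\qquad
\phi=\frac{\lambda^2}{1+\lambda\psi}.
\]
In iteration $0$, use $\psi=0$. The first trial, $\lambda=\frac12$, is long. The
search accepts some $\lambda_1\le0.4$, and $x_1=\tilde y_1=(10-\lambda_1,0)$.
Choose $y_1=\tilde y_1+(0,M)$ with $M>0$, so that $f(y_1)=f(\tilde y_1)$.

Iteration $1$ again starts with $\lambda=\frac12$. Its centers have second
coordinate $\zeta(\lambda)=(1-\tau(\lambda))M$, which is continuous and strictly
decreasing. Given an interval $[\mu,\mu']\subset(0.4,0.42)$ of length
$2^{-n}/100$, let $\psi$ equal $\frac12$ on $[\zeta(\mu),\infty)$, vanish on
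$(-\infty,\zeta(\mu')]$, and be affine in between. Fix $M$ so large that $\psi$
is $L_2$-Lipschitz for every such interval. Trials with $\lambda\le\mu$ are short,
because $0.42^2/1.21<0.15$. Trials with $\mu'\le\lambda\le\frac12$ are long,
because $\lambda^2>0.16$.

The initial bracket does not depend on $[\mu,\mu']$, since $\phi_0=\frac14$. The
first $n$ midpoints therefore belong to a fixed set of $2^n-1$ points, and we can
choose $[\mu,\mu']$ to avoid this set. None of the first $n$ midpoints is then
acceptable. Every point produced up to that time has $f-f^*>9$, and every trial
has $\|v\|=1$, so neither goal of Theorem~\ref{thm:main} has been reached.

\end{document}
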